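\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\newcommand{\CIwyn}{\ensuremath{CI_{\mathsf{Wyn}}}}
\newcommand{\Twyn}{\ensuremath{T_{\mathsf{Wyn}}}}

\begin{document}

\title{Wyner Common Information Bounds for Interactive Function Computation:\\ A Correction and Short Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wyner common information gives a lower bound on the information that two parties must reveal to compute a function without error. Rajakrishnan, Sundara Rajan and Prabhakaran evaluated this bound using a structure theorem, which asserts that one auxiliary symbol per maximal bipartite clique of the support is enough for optimality. We show that this theorem is false as stated, even for a pair arising from a Boolean function of independent ternary inputs. We then give a corrected version with a proof of a few lines. Among finite bipartite graphs, the original assertion holds for every distribution with a given support graph exactly when that graph has no 4-cycle. The lower bounds drawn from the theorem all survive. We give a direct proof of the general bound for arbitrary inputs on finite alphabets, and a single short argument that evaluates it for equality (EQ) on independent uniform inputs of every alphabet size. This includes the exact information complexity in the ternary case.
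\end{abstract}

\section{Introduction}
Two parties who compute a function of their inputs by exchanging messages, as in Yao's model~\cite{Yao79}, usually learn more about each other than the value of the function. For inputs $X,Y$ and transcript $M$, what they learn is measured by the \emph{information cost}
\[ I(X;M|Y)+I(Y;M|X). \]
Its infimum over protocols that compute $Z=f(X,Y)$ without error is the \emph{information complexity} $IC_{XY}(Z)$. By results in interactive source coding~\cite{Kaspi85,MaIs13}, this is also the best communication rate for computing many independent copies with vanishing error.

Prabhakaran and Prabhakaran~\cite{PP14a} bounded $IC_{XY}(Z)$ using Wyner common information~\cite{Wyner75}. Call $Q$ \emph{admissible} for a pair $(U,V)$ if $U-Q-V$ is a Markov chain, and put
\begin{equation}\label{eq:W}
W(U;V)=\max_{Q\text{ admissible}}H(UV|Q).
\end{equation}
A maximizer is called \emph{optimal}. Wyner common information and Wyner tension are
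\begin{align*}
\CIwyn(U;V)&=H(UV)-W(U;V),\\
\Twyn(U;V)&=H(U|V)+H(V|U)-W(U;V).
\end{align*}
The bound, stated as Theorem~1 by Rajakrishnan, Sundara Rajan and Prabhakaran~\cite{RRP16}, is the following.

\begin{theorem}[\cite{PP14a,RRP16}]\label{thm:ic}
For any $X,Y$ on finite alphabets and $Z=f(X,Y)$,
\begin{align*}
IC_{XY}(Z)&\ge W(X;Y)-W(XZ;YZ)\\
&=\Twyn(XZ;YZ)-\Twyn(X;Y)\\
&\qquad+I(X;Z|Y)+I(Y;Z|X).
\end{align*}
\end{theorem}

The proof in~\cite{PP14a} rests on the monotonicity of the three-dimensional tension region~\cite{PP14b}, and the proof in~\cite{RRP16} covers independent inputs. Appendix~\ref{app:ic} proves the general case directly.

To use the bound one must evaluate \eqref{eq:W}, which is NP-hard in general~\cite{BV26}. The main theorem of~\cite{RRP16}, Theorem~3 there, is meant to narrow the search. The \emph{characteristic graph} of $(U,V)$ is the bipartite graph whose edges are the pairs $(u,v)$ of positive probability. We identify a graph with its edge set, and a \emph{clique} is a nonempty product set $S\times T$ of edges. If $Q$ is admissible, each $p_{UV|Q=q}$ is a product distribution, so its support is a clique. Choose a maximal clique containing this support and call it the \emph{class} of $q$.

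\begin{definition}
The pair $(U,V)$ has the \emph{one-per-class property} if the symbols of some optimal $Q$ can be given pairwise distinct classes.
\end{definition}

Theorem~3 of~\cite{RRP16} asserts that every pair has this property. \emph{That assertion is false, so it has no proof at its stated strength.}

\begin{example}\label{ex:dsbs}
Let $p_{UV}=\frac1{18}\left(\begin{smallmatrix}5&4\\4&5\end{smallmatrix}\right)$. The graph is complete, so there is one class, and a $Q$ with one symbol per class is constant. Since $U$ and $V$ are dependent, such a $Q$ is not even admissible.
\end{example}

The argument in~\cite{RRP16} merges symbols of the same class and shows, by the log-sum inequality, that $H(U|Q)+H(V|Q)$ does not decrease. That inequality is correct. The gap is that the merged variable need not be admissible. We know of no earlier correction.

In this paper we prove the merging inequality in one line, for all pairs, and give a condition under which merging keeps an optimal $Q$ admissible (Theorem~\ref{thm:main}). The condition holds for every graph without a 4-cycle, and for every EQ instance to which~\cite{RRP16} applies its theorem (Theorem~\ref{thm:eq}). Our evaluation for EQ needs no system of edge constraints, no binomial counts and no split by parity. We also show that no weaker assumption on the graph alone yields the one-per-class property, and that independence of the inputs does not yield it either (Theorem~\ref{thm:limits}). None of the positive results depends on these counterexamples.

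Several ingredients are known. The optimal variable for EQ, the estimate of its clique sizes and the ternary protocol come from~\cite{RRP16}. Bounding information by the size of a rectangle is standard; recent statements are \cite[Lemma~3]{BV26} and \cite[Proposition~3.1]{Wu26}. The relaxation used below is a form of K\"orner's graph entropy~\cite{Korner73}. Theorem~\ref{thm:limits} uses the dual method of Witsenhausen~\cite{Wit76}, developed further in~\cite{BJLP17}.

\section{Problem Formulation}
The variables $X,Y,Z,U,V$ have finite alphabets, logarithms are to base 2, and $H_2$ is the binary entropy function. Alice holds $X$ and Bob holds $Y$. They take turns sending discrete messages $M_1,M_2,\dots$ and halt with probability one. The distribution of each message depends only on the sender's input and the earlier messages. Collecting the factors due to each sender gives the familiar rectangle property of the transcript:
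\begin{equation}\label{eq:rect}
p(m|x,y)=\alpha(m,x)\,\beta(m,y).
\end{equation}
The protocol computes $Z$ if $H(Z|XM)=H(Z|YM)=0$.

An admissible $Q$ is the same as a way of writing $p_{UV}$ as a mixture of product distributions $\pi$. The points $(\pi,H(\pi))$ form a compact set in a finite-dimensional space, so their convex hull is compact. Hence the maximum in \eqref{eq:W} is attained by a finite $Q$, and allowing countable $Q$ does not increase it.

\subsection{The corrected structure theorem}
A \emph{clique variable} for $(U,V)$ is a random maximal clique $C$ that contains $(U,V)$ with probability one. The one-per-class property says exactly that some clique variable is admissible and optimal. Dropping admissibility, define
\[ R(U;V)=\max_{C\text{ a clique variable}}H(UV|C). \]
(Thus $H(UV)-R(U;V)$ is the K\"orner entropy of the graph in which two support points are adjacent when no clique contains both. We do not need this fact.)

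\begin{theorem}\label{thm:main}
Let $U,V$ have finite alphabets.
\begin{enumerate}
\item[(a)] If $Q$ is admissible and $C$ is its class, then
\[ H(U|C)+H(V|C)\ge H(U|Q)+H(V|Q). \]
Moreover, $W(U;V)\le R(U;V)$.
\item[(b)] If $W(U;V)=R(U;V)$, then the class of every optimal $Q$ is admissible and optimal. In particular, $(U,V)$ has the one-per-class property.
\item[(c)] If the characteristic graph has no 4-cycle, then $W(U;V)=R(U;V)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Since $C$ is a function of $Q$,
\begin{equation}\label{eq:merge}
H(U|C)+H(V|C)\ge H(UV|C)\ge H(UV|Q).
\end{equation}
The last term equals $H(U|Q)+H(V|Q)$. The middle term is at most $R(U;V)$, because $C$ is a clique variable.

(b) If $Q$ is optimal and $W=R$, the second inequality in \eqref{eq:merge} is an equality, so $I(UV;Q|C)=0$. Hence $p_{UV|C=c}=p_{UV|Q=q}$ for each $q$ of class $c$, and this is a product distribution. So $C$ is admissible, and $H(UV|C)=W$.

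(c) Without a 4-cycle, every clique has a single vertex on one side. Given any value of a clique variable, one of $U,V$ is therefore constant. Thus every clique variable is admissible, and $R\le W$.
\end{proof}

The inequality in (a) is what the argument of~\cite{RRP16} establishes. The next theorem, proved in Appendix~\ref{app:limits}, shows the limits of any repair.

\begin{theorem}\label{thm:limits}
The one-per-class property fails in each of the following cases.
\begin{enumerate}
\item[(a)] For some pair with characteristic graph $G$, whenever $G$ is a finite bipartite graph containing a 4-cycle.
\item[(b)] For $(XZ,YZ)$, where $X,Y$ are suitable independent, nonuniform variables on $\{0,1,2\}$ and $Z$ is the indicator of $X+Y\le2$.
\end{enumerate}
\end{theorem}

\section{Lower Bounds on Information Complexity of EQ}
Here $X,Y$ are independent and uniform on $\{1,\dots,k\}$ with $k\ge2$, and $Z$ is the indicator of $X=Y$. Put $U=XZ$ and $V=YZ$.

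\subsection{Alphabets of arbitrary size}
\begin{theorem}\label{thm:eq}
For EQ on independent uniform $k$-ary inputs,
\[ W(U;V)=R(U;V)=\Big(1-\frac1k\Big)\log\Big\lfloor\frac{k^2}4\Big\rfloor. \]
Consequently $(U,V)$ has the one-per-class property, and
\begin{equation}\label{eq:eq}
IC_{XY}(Z)\ge2\log k-\Big(1-\frac1k\Big)\log\Big\lfloor\frac{k^2}4\Big\rfloor.
\end{equation}
\end{theorem}

\begin{proof}
Label each edge by its input pair $(x,y)$. Both ends of an edge record $Z$, so $Z$ is constant on a clique. A clique with $Z=1$ is a single diagonal pair. A clique with $Z=0$ is $S\times T$ with $S,T$ disjoint, so it has at most $\lfloor k^2/4\rfloor$ edges. Since $\Pr[Z=0]=1-1/k$, this gives $R\le(1-1/k)\log\lfloor k^2/4\rfloor$.

For the other direction, draw the clique first. With probability $1/k$, let $C$ consist of one uniformly chosen diagonal pair. Otherwise let $C=S\times S^c$, with $S$ a uniformly chosen set of size $\lfloor k/2\rfloor$. Then draw $(X,Y)$ uniformly from $C$. By symmetry, the resulting distribution is constant on the diagonal and constant off it. The diagonal has mass $1/k$, so $(X,Y)$ is uniform, as required. This $C$ is admissible, and $H(UV|C)=(1-1/k)\log\lfloor k^2/4\rfloor$.

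As $W\le R$, both have this value. The consequences follow from Theorems~\ref{thm:main}(b) and~\ref{thm:ic}, since $W(X;Y)=2\log k$.
\end{proof}

\subsection{Ternary and two bit EQ}
For $k=3$, the right side of \eqref{eq:eq} is $2\log3-\frac23$. The protocol in which Alice announces $X$ and Bob answers with $Z$ costs $\log3+H_2(\frac13)$, which is the same number. Hence
\[ IC_{XY}(Z)=2\log3-\tfrac23\approx2.5033. \]
For $k=4$, the bound is $2.5$. For general $k$, \eqref{eq:eq} coincides with the two formulas given in~\cite{RRP16} for even and odd $k$.

\section{Conclusion}
Merging auxiliary symbols by class never lowers conditional entropy, but it can destroy conditional independence. For this reason the structure theorem of~\cite{RRP16} needs a hypothesis. Its conclusion holds for all distributions with a given characteristic graph precisely when the graph has no 4-cycle, and it also holds for EQ on independent uniform inputs. The lower bounds of~\cite{RRP16} stand unchanged. Its upper bounds come from explicit protocols and do not use the structure theorem.

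\appendices
\section{Proof of Theorem~\ref{thm:ic}}\label{app:ic}
For independent inputs, \cite{PP14a,RRP16} use the transcript as the auxiliary variable. For general inputs we append it to an auxiliary variable for $(X,Y)$. This carries out by hand the one instance of monotonicity~\cite{PP14b} that the bound needs.

Let $Q$ be optimal for $(X,Y)$. Run any protocol computing $Z$ with fresh randomness, so that $Q-XY-M$. By \eqref{eq:rect},
\[ p(q,m,x,y)=p(q)\cdot p(x|q)\alpha(m,x)\cdot p(y|q)\beta(m,y), \]
so $X-QM-Y$. Since $Z$ is a function of $XM$ and also of $YM$, the variable $QM$ is admissible for $(XZ,YZ)$. Now
\begin{align*}
H(X|Q)-H(XZ|QM)&\overset{(a)}{=}I(X;M|QY)\\
&\le I(XQ;M|Y)\\
&\overset{(b)}{=}I(X;M|Y).
\end{align*}
Here $(a)$ holds because $H(X|Q)=H(X|QY)$ and $H(XZ|QM)=H(X|QM)=H(X|QMY)$, and $(b)$ uses $Q-XY-M$. Add the same inequality with $X$ and $Y$ exchanged. The left sides sum to
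\[ W(X;Y)-H(XYZ|QM)\ge W(X;Y)-W(XZ;YZ), \]
and the right sides sum to the information cost. This proves the bound. Its second form follows from the definition of $\Twyn$, using $H(X|Y)-H(XZ|YZ)=I(X;Z|Y)$ and the symmetric identity. \hfill$\square$

\section{Proof of Theorem~\ref{thm:limits}}\label{app:limits}
Let $w$ be a positive function on the support of $p_{UV}$, not necessarily normalized, and write $D(\pi\|w)=\sum\pi\log(\pi/w)$. Call $w$ a \emph{certificate} if $D(\pi\|w)\ge0$ for every product distribution $\pi$ concentrated on that support. Call such a $\pi$ \emph{tight} if equality holds. For every admissible $Q$,
\begin{align*}
H(UV|Q)={}&-\mathbb E\log w(U,V)\\
&-\sum_qp(q)\,D(p_{UV|Q=q}\|w).
\end{align*}
The first term does not depend on $Q$. So for any certificate:
\begin{quote}
$(*)$ If $p_{UV}$ is a mixture of tight distributions, then for every optimal $Q$, each $p_{UV|Q=q}$ is tight.
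\end{quote}
We use one certificate. It corresponds to Wyner's solution~\cite{Wyner75} for the binary symmetric pair of Example~\ref{ex:dsbs}.

\begin{lemma}\label{lem:cert}
Let $\kappa=2^{-1/3}/9$. Then $w_0=\kappa\left(\begin{smallmatrix}8&1\\1&8\end{smallmatrix}\right)$ is a certificate on $\{0,1\}^2$, and its tight distributions are exactly
\[ A=\frac19\begin{pmatrix}4&2\\2&1\end{pmatrix},\qquad B=\frac19\begin{pmatrix}1&2\\2&4\end{pmatrix}. \]
\end{lemma}

\begin{proof}
Let the marginals of a product distribution $\pi$ give the symbol $0$ probabilities $\frac{1+s}2$ and $\frac{1+t}2$. The two coordinates then agree with probability $\frac{1+st}2$. With $\varphi(s)=H_2(\frac{1+s}2)+\frac34s^2$,
\[ -D(\pi\|w_0)=\varphi(s)+\varphi(t)-\tfrac34(s-t)^2+\tfrac76-2\log3. \]
The function $\varphi$ is even. Its derivative $\frac32s-\frac12\log\frac{1+s}{1-s}$ is strictly concave on $[0,1)$ and vanishes at $0$ and $\frac13$. Hence $\varphi$ attains its maximum, $\log3-\frac7{12}$, exactly at $\pm\frac13$. So $D(\pi\|w_0)\ge0$, with equality exactly when $s=t=\pm\frac13$.
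\end{proof}

\emph{Part (a).} Let $S\times T$ be a maximal clique of $G$ containing a 4-cycle. Partition $S=S_0\cup S_1$ and $T=T_0\cup T_1$ into nonempty sets. For a function $\pi$ on $\{0,1\}^2$, let $\hat\pi$ spread the mass $\pi(i,j)$ evenly over $S_i\times T_j$. A product distribution $\rho$ on $S\times T$ induces a product distribution $\pi$ on the four blocks, and
\[ D(\rho\|\hat w_0)=D(\rho\|\hat\pi)+D(\pi\|w_0). \]
Thus $\hat w_0$ is a certificate on $S\times T$, with tight distributions exactly $\hat A$ and $\hat B$. Put $p=(\hat A+\hat B)/2$. This is not a product distribution, since its block masses are those of Example~\ref{ex:dsbs}.

Let $p_n=(1-\frac1n)p+\frac1n\nu$, where $\nu$ is uniform on $G$. Its characteristic graph is $G$. Viewing $W$ as a function of the distribution and splitting $\nu$ into point masses, we get $W(p_n)\ge(1-\frac1n)W(p)$. Suppose every $p_n$ has the one-per-class property. Then
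\[ p_n=\sum_K\lambda_{n,K}\rho_{n,K},\quad W(p_n)=\sum_K\lambda_{n,K}H(\rho_{n,K}), \]
where $K$ runs over the maximal cliques of $G$, the $\lambda_{n,K}$ are mixture weights, and $\rho_{n,K}$ is a product distribution concentrated on $K$. Along a subsequence all these quantities converge. The limit is a mixture $p=\sum_K\lambda_K\rho_K$ of the same form with $\sum_K\lambda_KH(\rho_K)\ge W(p)$, so it is optimal.

By $(*)$, each $\rho_K$ of positive weight is $\hat A$ or $\hat B$. Its support is then all of $S\times T$, and maximality forces $K=S\times T$. So the mixture has one term and $p$ is a product distribution, a contradiction. Hence some $p_n$ lacks the property.

\emph{Part (b).} Let $g=1/\kappa-9>0$, and take independent inputs with
\[ p_X\propto\Big(69,\ 5,\ \frac{81g}{17}\Big),\qquad p_Y\propto\Big(17,\ 1,\ \frac{65g}{69}\Big). \]
The characteristic graph of $(XZ,YZ)$ consists of two vertex-disjoint parts, one for each value of $Z$. An admissible $Q$ therefore decomposes $p_{XY|Z=0}$ and $p_{XY|Z=1}$ separately, and an optimal $Q$ decomposes each optimally. It suffices to show that $p_{XY|Z=1}$ lacks the property.

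Its support is $E=\{(x,y):x+y\le2\}$. The maximal cliques of $E$ are row $0$, column $0$ and the block $\{0,1\}^2$. On $E$ define
\[ w=\kappa\begin{pmatrix}8&1&g\\1&8&\cdot\\g&\cdot&\cdot\end{pmatrix}. \]
The restrictions $r$ and $c$ of $w$ to row $0$ and to column $0$ are probability distributions. Apply nonnegativity of relative entropy on these two cliques, and Lemma~\ref{lem:cert} on the block. This shows that $w$ is a certificate whose tight distributions are exactly $A,B,r,c$. Moreover, $p_{XY|Z=1}$ is proportional to
\[ \begin{pmatrix}1173&69&65g\\85&5&\cdot\\81g&\cdot&\cdot\end{pmatrix}=9A+9B+\frac{65}\kappa r+\frac{81}\kappa c. \]
By $(*)$, an optimal mixture uses only $A,B,r,c$. These are linearly independent: only $r$ has mass at $(0,2)$, only $c$ has mass at $(2,0)$, and $A,B$ are not proportional. So every optimal mixture gives positive weight to both $A$ and $B$. The only class available to either is $\{0,1\}^2$. \hfill$\square$

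\begin{thebibliography}{99}
\bibitem{Yao79} A.~C.-C. Yao, ``Some complexity questions related to distributive computing,'' in \emph{Proc. STOC}, 1979, pp. 209--213.
\bibitem{Kaspi85} A.~H. Kaspi, ``Two-way source coding with a fidelity criterion,'' \emph{IEEE Trans. Inf. Theory}, vol.~31, no.~6, pp. 735--740, 1985.
\bibitem{MaIs13} N.~Ma and P.~Ishwar, ``The infinite-message limit of two-terminal interactive source coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~7, pp. 4071--4094, 2013.
\bibitem{PP14a} M.~M. Prabhakaran and V.~M. Prabhakaran, ``Tension bounds for information complexity,'' arXiv:1408.6285, 2014.
\bibitem{Wyner75} A.~D. Wyner, ``The common information of two dependent random variables,'' \emph{IEEE Trans. Inf. Theory}, vol.~21, no.~2, pp. 163--179, 1975.
\bibitem{RRP16} S.~Rajakrishnan, Sundara Rajan S, and V.~Prabhakaran, ``Lower bounds for interactive function computation via Wyner common information,'' arXiv:1602.02390, 2016.
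\bibitem{PP14b} V.~M. Prabhakaran and M.~M. Prabhakaran, ``Assisted common information with an application to secure two-party sampling,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~6, pp. 3413--3434, 2014.
\bibitem{BV26} R.~Bruno and U.~Vaccaro, ``Wyner's common information and the common entropy are NP-hard to compute,'' arXiv:2610.15402, 2026.
\bibitem{Wu26} H.~Wunderlich, ``A note on exact external information complexity,'' arXiv:2611.11488, 2026.
\bibitem{Korner73} J.~K\"orner, ``Coding of an information source having ambiguous alphabet and the entropy of graphs,'' in \emph{Trans. 6th Prague Conf. Information Theory}, 1973, pp. 411--425.
\bibitem{Wit76} H.~S. Witsenhausen, ``Values and bounds for the common information of two discrete random variables,'' \emph{SIAM J. Appl. Math.}, vol.~31, no.~2, pp. 313--333, 1976.
\bibitem{BJLP17} G.~Braun, R.~Jain, T.~Lee, and S.~Pokutta, ``Information-theoretic approximations of the nonnegative rank,'' \emph{Computational Complexity}, vol.~26, no.~1, pp. 147--197, 2017.
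\end{thebibliography}

\end{document}
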